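# Exact Smoothness of Adaptive Multivariable Smooth Second-Order Sliding Mode Control under Constant Disturbances

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper determines how many time derivatives the adaptive multivariable smooth second-order sliding mode control with exponent $m\ge2$ has. For a constant disturbance, and once the adaptation has stopped, the control has exact Hölder and Sobolev order $(m-1)/m$, $(m^2-1)/(2m)$ or $m-1$. For oscillatory gains, $(m-1)k_1^2<4mk_3$, every nonzero scalar solution has the first order, whereas almost every solution in dimension $n\ge2$ has the second. For these gains the scalar control is therefore never Lipschitz, and the generic multivariable control is continuously differentiable exactly when $m>1+\sqrt2$. For almost all initial data, lower bounds on the smoothness are also proved under a small input matrix error and under two classes of time-varying disturbances.

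**Index Terms**—Multivariable smooth second-order sliding mode control, super-twisting algorithm, control rate, Hölder regularity, finite-time convergence.

## I. Introduction

Sliding mode control rejects matched disturbances at the price of a discontinuous input. The super-twisting algorithm [1] makes the input continuous. The smooth second-order algorithm [2] aims to go further by replacing the exponents $1/2$ and $0$ with $(m-1)/m$ and $(m-2)/m$. Unit-vector super-twisting laws for multivariable plants were introduced in [3] and made adaptive in [4]. Wang [5] combined these ideas, proved convergence under a gain inequality, and supported the smoothness of the control by simulations. Later multivariable work admits uncertain input matrices and relaxes the gain conditions [6], [7].

However, these theorems concern the convergence of the state. To the author's knowledge, none improves on the Hölder exponent $(m-1)/m$ that can be read off the feedback. The closest work [8] compares the discontinuities and convergence properties of unit-vector and componentwise designs. Lipschitz sliding mode controls are usually obtained by feeding back the derivative of the output as well [9]. The difficulty lies in the term $x/\|x\|^{1/m}$. In one dimension, each zero crossing of $x$ makes the control rate unbounded. In higher dimensions a trajectory can go around the singular point, but it may pass that point infinitely often at shrinking distances.

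This paper asks how smooth the control of [5] really is, and answers the question for constant disturbances. For oscillatory gains, almost every multivariable trajectory collapses onto a line as it approaches its settling time $T$. Its amplitude is of order $(T-t)^m$, yet it misses the singular point by distances of order $(T-t)^{m+1}$. This gives the order $(m^2-1)/(2m)$, independently of the dimension $n\ge2$ and of the values of the gains. A second argument shows that the improvement persists under perturbations.

Several tools are borrowed. The quadratic forms come from Moreno and Osorio [10], the rescaled coordinates resemble McGehee's collision coordinates [11], and Lemma 4 adapts Aizenman's argument for the avoidance of small sets by flows [12].

Section II gives the setting and four lemmas. Section III contains the main results, Section IV evaluates them for the parameters of [5], and Section V concludes.

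*Notation:* $\|\cdot\|$ is the Euclidean or induced norm. Positive constants $c,C$ may depend on the solution and may change from line to line. The relation $f\asymp g$ means $cg\le f\le Cg$.

## II. Preliminaries

Let $m\ge2$ be real and put $\alpha=(m-1)/m$. For $x\in\mathbb R^n$, let $r=\|x\|$, $\phi(x)=r^{-1/m}x$ and $\psi(x)=r^{-2/m}x$. Consider

$$\dot x=Gu+d_1(t),\qquad u=-L_1\phi(x)-L_2x+v,\qquad \dot v=-L_3\psi(x)-L_4x,\tag{1}$$

with the adaptive gains

$$(L_1,L_2,L_3,L_4)=(k_1L_0^{\alpha},\,k_2L_0,\,k_3L_0^{2\alpha},\,k_4L_0^2),\qquad \dot L_0=\begin{cases}\kappa,&r\ge\varepsilon,\\0,&r<\varepsilon.\end{cases}$$

Here $k_1,k_3,\varepsilon,L_0(0)>0$ and $k_2,k_4,\kappa\ge0$, and $d_1$ is locally Lipschitz. The constant matrix $G$ is the identity unless stated otherwise. With $y=Gv+d_1$ and $d=\dot d_1$,

$$\dot x=-G\big(L_1\phi(x)+L_2x\big)+y,\qquad \dot y=-G\big(L_3\psi(x)+L_4x\big)+d.\tag{2}$$

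For $G=I$ this is the system of [5, Proposition 1], and $m=2$ is the super-twisting case. Solutions are taken in Filippov's sense, with $(x(0),y(0))\ne0$. They exist for all $t\ge0$ by linear growth. The gains are called *oscillatory* if

$$\omega^2:=\alpha k_3-\tfrac14\alpha^2k_1^2>0,\qquad\text{that is,}\quad (m-1)k_1^2<4mk_3 .$$

**Order of smoothness.** Write $\sigma=j+\chi$, with $j\ge0$ an integer and $0<\chi\le1$. A function is *$\sigma$-regular* on an interval if, on each compact subinterval:

- it is of class $C^j$ with a $\chi$-Hölder $j$th derivative;
- it belongs to $W^{k,p}$ for all integers $k\ge1$ and all $1\le p<\infty$ with $k-1/p<\sigma$.

It has *order $\sigma$* if, in addition, it belongs locally to no Hölder class of higher order, to no $C^k$ with $k\ge\sigma$, and to no $W^{k,p}$ with $p<\infty$ and $k-1/p\ge\sigma$. By Taylor's formula, membership of $u$ in any of these excluded classes implies the following property.

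**(A)** There is a $K$ such that, on intervals of length $h\to0$ within a compact set, $u$ is uniformly within $o(h^\sigma)$ of a polynomial of degree at most $K$.

**The terminal arc.** Let $T\le\infty$ be the first time at which $(x,y)=0$. A zero of $x$ before $T$ is simple, since $\dot x=y\ne0$ there. Hence

$$\tau(t)=\int_0^tL_0^\alpha r^{-1/m}\,dt$$

is finite for $t<T$. A prime on a state variable denotes $d/d\tau$.

If $T<\infty$, then $r<\varepsilon$ near $T$, so there is a least $t_a<T$ such that $L_0$ equals a constant $L$ on $[t_a,T]$. The substitution $(x,t,d)\mapsto(Lx,Lt,d/L)$ preserves $u$, $y$ and $\tau$ and makes $L=1$. The *terminal arc* is the solution, so normalized, on $[t_0,T)$ with $t_0$ close enough to $T$. On it put

$$s=T-t,\quad \rho=r^{1/m},\quad \xi=\phi(x),\quad X=r^\alpha,\quad N=\sqrt{X^2+\|y\|^2},\quad \ell=r/N .$$

Decompose $y=Yx/r+y_\perp$ with $y_\perp\perp x$, and put $Z=\|y_\perp\|$. Note that $\int\rho\,d\tau=\int dt<\infty$ on the terminal arc.

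For $d=0$, $G=I$ and $L_0=1$, system (2) becomes

$$\xi'=\alpha(y-A\xi)+\tfrac1m y_\perp,\qquad y'=-B\xi,\qquad A=k_1+k_2\rho,\quad B=k_3+k_4\rho^2.\tag{3}$$

The form $V=\|y\|^2-2\beta\langle\xi,y\rangle+\gamma X^2$ then satisfies, for bounded $\rho$,

$$V'=-2\beta(\alpha Y^2+Z^2)+2(\alpha\beta k_1+\alpha\gamma-k_3)XY-2(\alpha\gamma k_1-\beta k_3)X^2+O(\rho N^2).\tag{4}$$

The first lemma shows that the gain inequality of [5] is not needed when $d=0$.

**Lemma 1 (finite-time convergence).** *Let $d=0$ and $G=I$. Every solution has $T<\infty$ and remains at the origin after $T$. On the terminal arc,*

$$s\le CN^{1/(m-1)}.\tag{5}$$

*Proof:* In (4), take $\beta>0$ small and $\gamma=k_3/\alpha-\beta k_1$. Then $V\asymp N^2$, and $V'\le-cV$ for small $\rho$. Since $\rho\le N^{1/(m-1)}$,

$$\dot V\le-cV^{1-1/(2m-2)}\tag{6}$$

whenever $L_0$ is constant and $r$ is small. If $T<\infty$, this gives (5) and shows that the solution cannot leave the origin.

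Suppose $T=\infty$. Put $w=L_0x$ and

$$E=\tfrac12\|y\|^2+\tfrac{k_3}{2\alpha}\|w\|^{2\alpha}+\tfrac{k_4}2\|w\|^2,\qquad U=k_3\|w\|^{2\alpha}+k_4\|w\|^2\le2E.$$

Almost everywhere,

$$\dot E=-L_0U\Big(k_1\|w\|^{-1/m}+k_2-\frac{\dot L_0}{L_0^2}\Big),\qquad \frac d{dt}\frac E{L_0^2}\le-\frac{k_1U\|w\|^{-1/m}}{L_0}.$$

If $L_0$ is bounded, the second relation shows that $E$ is bounded and that $\int L_0\|w\|^{3\alpha-1}dt<\infty$. If $L_0\to\infty$, it gives $\|w\|^{1/m}\le CL_0^{1/(m-1)}$. Then eventually $\dot L_0/L_0^2\le\frac12k_1\|w\|^{-1/m}$, and the first relation gives the same two conclusions.

In the time $\int L_0\,dt$, the function $w$ has a bounded derivative. Barbalat's lemma (a uniformly continuous function with a convergent integral tends to zero) yields $w\to0$. Hence $x\to0$, the gain $L_0$ is eventually constant, and (6) contradicts $T=\infty$. ∎

Lemmas 2–4 allow any $G$.

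**Lemma 2 (terminal estimates).** *Assume that $d=0$, or that $m=2$ and $d$ is bounded. Assume also that $T<\infty$ and (5) holds. Then*

$$N\asymp s^{m-1},\qquad r\le Cs^m,\qquad \ell\le Cs.$$

*For $0\le\lambda<1$ and all large $j$,*

$$\int_{D_j}\Big(\frac{s^m}{r}\Big)^{\lambda}\frac{dt}{s}\le C_\lambda,\qquad D_j=\{t:2^{-j-1}\le s\le2^{-j}\}.\tag{7}$$

*In particular, $\tau\asymp\log(1/s)$ and $\int_{t_0}^T\ell^{-\lambda}dt<\infty$.*

*Proof:* On the terminal arc,

$$\dot x=y+O(X),\qquad \dot y=O(r^{2\alpha-1}).\tag{8}$$

Let $M=\max_{[t,T]}r$. Integration backward from $T$ gives $\|y\|\le CsM^{2\alpha-1}$ and $M\le CsM^\alpha+Cs^2M^{2\alpha-1}$. Dividing the latter by $M$ shows that $sM^{-1/m}\ge c$. Thus $r\le Cs^m$ and $N\le Cs^{m-1}$. The lower bound on $N$ is (5), and $\ell\le Cs$ follows.

The function $\Gamma=r^{-\lambda}\langle x,y\rangle$ is absolutely continuous across simple zeros of $x$. By (8),

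$$\dot\Gamma=r^{-\lambda}\big[(1-\lambda)Y^2+Z^2+O(XN)\big]\ge r^{-\lambda}(cN^2-CX^2).$$

Moreover, $|\Gamma|\le Cs^{2m-1-m\lambda}$ and $r^{-\lambda}X^2\le Cs^{2m-2-m\lambda}$. Integration over $D_j$ gives (7).

Finally, $d\tau=(s^m/r)^{1/m}dt/s$, so the $\tau$-lengths of the $D_j$ lie between two positive constants. Also $\ell^{-\lambda}\asymp s^{-\lambda}(s^m/r)^\lambda$, whose integral over $D_j$ is $O(2^{-j(1-\lambda)})$. ∎

**Lemma 3 (regularity from the miss distance).** *Under the hypotheses of Lemma 2, suppose that $r\ge cs^b$ on the terminal arc for some $b\ge m$. Then $u$, continued after $T$ by the constant $u(T)$, is $\sigma$-regular on $[t_0,\infty)$, where*

$$\sigma=\frac{\alpha b}{b-m+1}.$$

*Proof:* Wherever $x\ne0$ on the terminal arc, and without using the lower bound on $r$,

$$\|u^{(k)}\|+\|\xi^{(k)}\|\le C_kX\ell^{-k}.\tag{9}$$

This holds for $k=1$, and for every $k\ge1$ if $d=0$. To prove it, suppose that $\|x^{(i)}\|\le Cr\ell^{-i}$ for $i\le k$, which is true for $k=1$ by (8). If $g$ is smooth away from zero and homogeneous of degree $\gamma$, the chain rule gives $\|(g(x))^{(i)}\|\le Cr^\gamma\ell^{-i}$ for $i\le k$. By (1), the left side of (9) is therefore at most $C(X\ell^{-k}+r^{2\alpha-1}\ell^{1-k})$. Since $r^{\alpha-1}\ell=X/N\le1$, (9) follows. If $d=0$, then $x^{(k+1)}=Gu^{(k)}$ and $X\le r/\ell$, which continues the induction.

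Now $\ell\asymp rs^{1-m}\ge cr^{(b-m+1)/b}$, so $X\le C\ell^\sigma$. The right side of (9) is thus $O(\ell^{\sigma-k})$. For $m=2$ one has $\sigma\le1$, and only $k=1$ is used below.

The derivatives of orders $1\le k<\sigma$ tend to zero at $T$. Write $\sigma=j+\chi$ as in the definition. Let $w=u^{(j)}$ if $j\ge1$, and $w=\xi$ if $j=0$. Then $\|w\|\le C\ell^\chi$ and $\|\dot w\|\le C\ell^{\chi-1}$. Hence $\|w\|^{1/\chi-1}w$ is Lipschitz, and $w$ is $\chi$-Hölder. This proves the Hölder assertion, since for $j=0$ the function $u+k_1\xi$ is Lipschitz.

If $k-1/p<\sigma$, then $u,\dots,u^{(k-1)}$ are continuous across $T$. Also $\|u^{(k)}\|^p\le C\ell^{p(\sigma-k)}$, which is integrable by Lemma 2. ∎

Below, "almost every initial datum" refers to Lebesgue measure for $z(0)$, where $z=(x,y,L_0)$, with $d$ and $G$ fixed beforehand. When $\kappa=0$, the same proofs apply with $L_0$ fixed.

**Lemma 4 (volume estimate).** *Let $n\ge2$, and let $F(z)\ge0$ be a locally integrable Borel function. For almost every initial datum:*

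*(i) On $[0,T)$, $x$ does not vanish and meets the sphere $r=\varepsilon$ only transversally.*

*(ii) If $T<\infty$, then $\tau(T)=\infty$ and*

$$\int_0^TF(z(t))\,\Delta(t)\,dt<\infty,\qquad \Delta=\exp\big(-\|G\|(n-\tfrac1m)k_1\tau\big).\tag{10}$$

*The integral is zero if $F=0$ almost everywhere.*

*Proof:* The set $\Sigma=\{x=0\}\cup\{r=\varepsilon,\ \dot r=0\}$ consists of two closed submanifolds, of codimensions $n$ and $2$. Let $t_*\le T$ be its first hitting time. Before $t_*$, the solution is unique in both time directions and its switchings are isolated.

On the open set of data with $t_*>t$, $r(0)\ne\varepsilon$ and $r(t)\ne\varepsilon$, the map $z(0)\mapsto z(t)$ is injective and $C^1$. Indeed, in the coordinates $(x,y-d_1(t),L_0)$ the field is continuous in time and piecewise smooth in the state. A switching contributes the factor one to the Jacobian determinant, because the normal velocity $\dot r$ does not jump. The determinant is therefore

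$$\exp\Big(-\int_0^t\big[L_1\operatorname{tr}(G\,D\phi)+L_2\operatorname{tr}G\big]dt\Big).$$

The matrix $D\phi$ is positive definite with trace $(n-1/m)r^{-1/m}$. So the determinant is at least $c\Delta$, uniformly for $t\le K$ and for data in a compact set $\Omega$.

These solutions remain in a compact set $\Omega_1$. A change of variables and Fubini's theorem give

$$\int_\Omega\int_0^{\min(t_*,K)}F(z(t))\Delta(t)\,dt\,dz(0)\le C\int_{\Omega_1}F\,dz.\tag{11}$$

First apply (11) to $1/\operatorname{dist}(z,\Sigma)$, which is locally integrable. If $t_*$ and $\tau(t_*)$ are finite, the integrand is at least $c/(t_*-t)$ and the inner integral diverges for $K>t_*$. Thus, for almost every datum, $t_*=\infty$ or $\tau(t_*)=\infty$. In both cases $t_*=T$. This proves (i) and the assertion about $\tau(T)$. Applying (11) to the given $F$ proves the rest. ∎

## III. Smoothness of the Multivariable Control

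### A. Constant disturbances

**Proposition 1.** *Consider (1) with $m\ge2$, $G=I$ and constant $d_1$. On $[t_a,\infty)$, the following statements hold.*

*(i) Suppose $x(0)$ and $y(0)$ are linearly dependent, as they are when $n=1$. Then $u$ has order $(m-1)/m$ if $x$ has a zero in $[t_a,T)$, and order $m-1$ otherwise. For oscillatory gains, such a zero always exists.*

*(ii) Suppose they are independent and the gains are not oscillatory. Then $u$ has order $m-1$.*

*(iii) Suppose they are independent and the gains are oscillatory. For almost every initial datum, $u$ has order*

$$\boxed{\ \sigma_*=\frac{m^2-1}{2m}\ }$$

*and, for some vector $a\ne0$ and phase $\varphi$, as $t\uparrow T$,*

$$0<\liminf\frac{\|x(t)\|}{(T-t)^{m+1}}<\infty,\qquad \phi(x)=e^{-\alpha k_1\tau/2}\big(a\cos(\omega\tau-\varphi)+o(1)\big).\tag{12}$$

*For all the remaining independent data, $u$ has order $m-1$.*

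*In cases (ii) and (iii), moreover, $x\ne0$ on $[0,T)$ and $u$ is Lipschitz on $[0,t_a]$.*

*Proof:* Lemmas 1 and 2 apply. In particular, $\tau\to\infty$ as $t\uparrow T$.

**Step 1: Angular momentum.** By (2), $\frac d{dt}(x\wedge y)=-(L_1r^{-1/m}+L_2)\,x\wedge y$. Hence $J=\|x\wedge y\|$ satisfies

$$J(t)=J(0)\exp\Big(-k_1\tau-\int_0^tL_2\,dt\Big),\qquad t<T.\tag{13}$$

For independent data $J>0$ on $[0,T)$, which proves the last sentence of the proposition. For dependent data $J\equiv0$. After $t_a$, the control is $C^\infty$ wherever $x\ne0$, so only $T$ and the zeros of $x$ need attention.

On the terminal arc $J=rZ$. Where $x\neq0$, the variables $P=Y/X$ and $Q=Z/X$ satisfy

$$P'=Q^2-\alpha P^2+\alpha AP-B,\qquad Q'=Q\big(\alpha A-(1+\alpha)P\big),\qquad \rho'=\frac{\rho(P-A)}m.\tag{14}$$

**Step 2: Nonoscillatory gains give $r\asymp s^m$.** Let $\alpha k_1^2\ge4k_3$. At a point where $P=k_1/2+\rho$, (14) gives

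$$(P-\rho)'\ge\frac{k_1\rho}{2m}-C\rho^2>0 .$$

Once $P\ge k_1/2+\rho$ holds on the terminal arc, it therefore persists. No zero of $x$ can intervene, since $P\to-\infty$ just before such a zero.

Fix a small $\eta>0$, and suppose that $r(t)\le\eta^2s^m$ at some time $t=T-s$ close to $T$. On $[t-\eta s,t+\eta s]$, Lemma 2 and (8) give

$$r\le C\eta s^m,\qquad X\le C\eta^\alpha s^{m-1},\qquad \|y-y(t)\|\le C\eta s^{m-1},\qquad \|y(t)\|\ge cs^{m-1},$$

with constants independent of $\eta$. It follows that

$$x(t\pm\eta s)=\pm\eta s\big(y(t)+O(\eta^\alpha s^{m-1})\big),\qquad \pm P(t\pm\eta s)\ge c\eta^{-\alpha}>k_1.$$

If such times accumulated at $T$, then $P$ would pass from above $k_1$ to below zero, which has been excluded. Hence $r\asymp s^m$ near $T$ for every solution.

**Step 3: Oscillatory gains force close passages.** In Steps 3–6 the gains are oscillatory. For small $\rho$ this gives $\alpha P^2-\alpha AP+B\ge c(1+P^2)$.

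Suppose that $x\ne0$ near $T$ and $Z/N\to0$. Then $Q^2=o(1+P^2)$, so eventually $P'\le-c(1+P^2)$. This makes $P$ infinite at a finite $\tau$, a contradiction.

For dependent data, therefore, $x$ has zeros arbitrarily close to $T$. For independent data, there are times $t_j\uparrow T$ with

$$Z(t_j)\ge cN(t_j).\tag{15}$$

**Step 4: A dichotomy.** In Steps 4–6 the data are independent. Taking $(\beta,\gamma)=(k_1/2,k_3/\alpha)$ in (4) gives

$$H=\big\|y-\tfrac{k_1}2\xi\big\|^2+\frac{\omega^2}{\alpha^2}X^2,\qquad H'=-\alpha k_1H-\frac{k_1}mZ^2+O(\rho N^2).\tag{16}$$

From now on let $\beta=\alpha k_1/(1+\alpha)$. Then $\beta^2<4\alpha k_3/(1+\alpha)^2<k_3$. Taking $\gamma=\beta^2+(k_3-\beta^2)/\alpha$ in (4) gives

$$W=\|y-\beta\xi\|^2+\frac{k_3-\beta^2}{\alpha}X^2,\qquad W'=-2\beta W+\frac{2\beta}m(Y-\beta X)^2+O(\rho N^2).\tag{17}$$

Both $H$ and $W$ are comparable to $N^2$. Introduce the scale-invariant angular momentum

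$$\mu=\frac J{N^{1+1/\alpha}}=\Big(\frac XN\Big)^{1/\alpha}\frac ZN .$$

By (13), $J\asymp e^{-k_1\tau}$, so $\mu\asymp(We^{2\beta\tau})^{-k_1/(2\beta)}$. Integrating (17), and using $\int\rho\,d\tau<\infty$, yields

$$\mu\asymp\exp\Big(-\frac{k_1}m\int_{\tau(t_0)}^\tau\frac{(Y-\beta X)^2}W\,d\tau\Big).\tag{18}$$

Either the integral converges and $\mu\ge c$, or it diverges and $\mu\to0$.

**Step 5: The convergent case is exceptional.** If $\mu\ge c$, then $X\asymp Z\asymp N$, and so $r\asymp s^m$. Moreover, $(P,Q,\rho)$ is a bounded solution of the polynomial system (14), with $Q\ge c$ and $\int(P-\beta)^2d\tau<\infty$. Barbalat's lemma gives $P\to\beta$ and then $P'\to0$. By (14), $Q\to Q_*=\sqrt{k_3-\beta^2}$.

The linearization of (14) at $(\beta,Q_*,0)$ is block triangular. Its eigenvalues are $(\beta-k_1)/m<0$ and those of

$$\begin{pmatrix}\beta/m&2Q_*\\-(1+\alpha)Q_*&0\end{pmatrix},$$

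which have positive real parts. By the stable manifold theorem, every solution converging to this equilibrium eventually lies on one fixed smooth curve.

For each $L_0$, the map $(x,y)\mapsto(P,Q,\rho)$ is a submersion on independent pairs. The states corresponding to the curve therefore form a null set, and the solution spends positive time in that set before $T$. Lemma 4, applied to its indicator function, shows that this happens only for a null set of initial data.

**Step 6: The divergent case.** Let $\mu\to0$. Since $N^{1/\alpha}\asymp s^m$,

$$Z/N\le(Z/N)^{1/4}\le C\mu^{1/4}(s^m/r)^{1/4}.$$

Estimate (7), with $\lambda=1/4+1/m<1$, gives

$$\int_{D_j}\frac ZN\,d\tau\le C\sup_{D_j}\mu^{1/4}.\tag{19}$$

As $\tau\asymp j$ on $D_j$, it follows that $\int^\tau (Z/N)\,d\tau=o(\tau)$. By (16), $\log N=-\alpha k_1\tau/2+o(\tau)$. Hence

$$\log\mu=-k_1\tau+\frac{1+\alpha}2k_1\tau+o(\tau)=-\frac{k_1}{2m}\tau+o(\tau).$$

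The right side of (19) thus decays geometrically, and $\int^\infty(Z/N)\,d\tau<\infty$. A second use of (16) gives the sharp relations

$$N^2\asymp e^{-\alpha k_1\tau}\asymp J^\alpha,\qquad J\asymp s^{2m}.\tag{20}$$

Therefore $r=J/Z\ge J/N\ge cs^{m+1}$, while $r\asymp s^{m+1}$ at the times (15). This proves the first part of (12). Lemma 3 with $b=m+1$ shows that $u$ is $\sigma_*$-regular.

For the second part of (12), write (3) as

$$\binom{\xi}{y}'=\mathcal A\binom{\xi}{y}+O\big((\rho+Z/N)N\big),\qquad \mathcal A=\begin{pmatrix}-\alpha k_1&\alpha\\-k_3&0\end{pmatrix}\otimes I.$$

The eigenvalues of $\mathcal A$ are $-\alpha k_1/2\pm i\omega$. By (20), $e^{-\mathcal A\tau}(\xi,y)$ has an integrable derivative and is bounded away from zero. It converges to some $(\xi_\infty,y_\infty)\ne0$. Furthermore,

$$\|\xi_\infty\wedge y_\infty\|=\lim e^{\alpha k_1\tau}XZ\le C\lim\mu^\alpha=0.$$

The two limit vectors lie on one line, and (12) follows.

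**Step 7: The order $\sigma_*$ is exact.** Continue with the case of Step 6, and let the subscript $j$ denote values at the times (15). Then

$$\ell_j\asymp s_j^2,\qquad X_j\asymp\ell_j^{\sigma_*},\qquad X_j/N_j\to0.$$

On $[t_j,t_j+\ell_j]$, (8) gives

$$r\le Cr_j,\qquad \|y-y_j\|\le CX_j^2/N_j=o(X_j),\qquad \dot x=y_j+o(N_j).$$

Pass to a subsequence along which $x_j/r_j\to e_1$ and $y_j/N_j\to e_2$. These are unit vectors, and they are independent by (15). Uniformly for $\zeta\in[0,1]$, one has $x(t_j+\ell_j\zeta)/r_j\to e_1+\zeta e_2$. Since $u=-k_1\xi-k_2x+y-d_1$,

$$\frac{u(t_j+\ell_j\zeta)-y_j+d_1}{X_j}\longrightarrow-k_1\phi(e_1+\zeta e_2).$$

Under (A) with $\sigma=\sigma_*$, the limit would be a polynomial on $[0,1]$. But it is real analytic on all of $\mathbb R$ and grows like $|\zeta|^\alpha$, with $0<\alpha<1$. So (A) fails, and $u$ has order $\sigma_*$.

**Step 8: The other two orders.** Suppose that $r\asymp s^m$ and that $x$ has no zero in $[t_a,T)$. By Lemma 3 with $b=m$, $u$ is $(m-1)$-regular. If (A) held with $\sigma=m-1$, then on $[T-h,T+h]$ the function $\dot x=u+d_1$ would be within $o(h^{m-1})$ of a polynomial of bounded degree. Since $\dot x=0$ on the right half, that polynomial would be $o(h^{m-1})$ on the whole interval. This gives $r(T-h)=o(h^m)$, a contradiction. The order is therefore $m-1$.

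Suppose instead that $x(\bar t)=0$ for some $\bar t\in[t_a,T)$. The control is $\alpha$-Hölder, because $x$ and $y$ are Lipschitz. Near any simple zero $\bar t$, $\|\dot u\|=O(|t-\bar t|^{-1/m})$. On the terminal arc, (9) gives $\|\dot u\|\le C\ell^{-1/m}$. By Lemma 2, $\dot u\in L^p$ for all $p<m$, so $u$ is $\alpha$-regular. Finally, as $h\downarrow0$,

$$h^{-\alpha}\big(u(\bar t+h\zeta)-u(\bar t)\big)\to-k_1\zeta^\alpha\phi(y(\bar t)),\qquad 0\le\zeta\le1.$$

The limit is not a polynomial, so the order is $\alpha$. Together with Steps 2, 3 and 5–7, this proves (i)–(iii). ∎

**Remark 1.** For constant $d_1$, $n\ge2$, oscillatory gains, almost every initial datum and every integer $k\ge1$,

$$u\in C^k[t_a,\infty)\iff m>k+\sqrt{k^2+1}.$$

If $m\ge1+\sqrt2$, then $u$ is Lipschitz on $[0,\infty)$ for all admissible gains and *every* independent pair $x(0),y(0)$. The Lipschitz constant depends on the data. The $C^k$ statement must start at $t_a$, because $\dot u$ jumps when the adaptation switches at a transversal crossing of $r=\varepsilon$.

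**Remark 2.** The exceptional solutions of Step 5 are spirals. Their polar angle has $\tau$-derivative $Q\to Q_*$, while $(\log r)'\to\beta-k_1$.

### B. Time-varying disturbances and input uncertainty

Identity (13) is lost in general when $d\ne0$ or $G\ne I$. Phase-space volume can take its place.

**Proposition 2.** *Let $n\ge2$. In each case below, fix $d$ and $G$. The conclusions about solutions then hold for almost every initial datum.*

*(i) Let $m>2$ and $G=I$, and let $d$ be $C^\infty$ and nowhere zero. Then $x$ never vanishes, and $u$ is $C^\infty$ except at isolated switching times of the adaptation.*

*(ii) Let $m=2$ and $G=I$, and let $d$ be measurable with $\|d\|\le\delta$. If $T<\infty$ and the settling estimate (5) holds, then $u$ is $\sigma$-regular on $[0,T]$ for some $\sigma>1/2$. In particular,*

$$\int_0^T\|\dot u\|^2dt<\infty.$$

*If $T<\infty$, the gains are oscillatory and $\theta:=\delta/(k_1\omega L_0(T))<1$, then (5) holds automatically, and one may take any*

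$$0<\sigma<\frac{3+3\theta}{4+8\theta}.$$

*(iii) Let $d=0$, let the gains be oscillatory, and let $0<\sigma<\sigma_*$. If $\|G-I\|$ is small enough in terms of $m,n,k_1,k_3,\sigma$, then the origin is locally finite-time stable, and $u$ is $\sigma$-regular on $[t_a,\infty)$ whenever $T<\infty$.*

*Proof:* For (i), suppose $T<\infty$. Then $y=-d(T)s+o(s)$. With $M$ as in the proof of Lemma 2, $M\le CsM^\alpha+Cs^2$, so $M\le Cs^2$. Thus $X=o(s)$ and $x=\frac12d(T)s^2+o(s^2)$. Since $2/m<1$, this gives $\tau(T)<\infty$. By Lemma 4, almost every datum therefore has $T=\infty$, and Lemma 4(i) gives the claim.

For (ii) and (iii), apply Lemma 4 to $F=(r\|y\|)^{\eta-n}$ for a sequence $\eta\downarrow0$. Consider a solution outside the resulting null set that satisfies the hypotheses of Lemma 2. Because $\tau\asymp\log(1/s)$, there is a $\Lambda$ with $\Delta\ge cs^\Lambda$.

Let $t$ be close to $T$. On $[t-\ell(t),t]$, the quantities $s$ and $N$ are comparable to their values at $t$, and $r\le Cr(t)$. Restricting (10) to this interval gives, at time $t$,

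$$\ell\,(rN)^{\eta-n}s^\Lambda\le C,\qquad\text{so}\qquad r^{\,n-1-\eta}\ge cs^{\Lambda-(n+1-\eta)(m-1)}.$$

Lemma 3 thus applies to every $b\ge m$ with

$$b>b_0:=\frac{\Lambda-(n+1)(m-1)}{n-1}.$$

For $m=2$ it yields $\sigma=b/(2b-2)>1/2$. On $[0,t_0]$ the control is Lipschitz by Lemma 4(i). This proves the first assertion of (ii).

For the explicit exponents, let the gains be oscillatory, and suppose that the form $H$ in (16) satisfies

$$H'\le-\nu H+O(\rho H),\qquad \nu>0.\tag{21}$$

As in (6), this implies (5). It also gives $s^{2(m-1)}\le Ce^{-\nu\tau}$, so one may take

$$\Lambda=2(m-1)\|G\|\big(n-\tfrac1m\big)k_1/\nu .$$

In (ii), the normalized disturbance has norm at most $\theta k_1\omega$ and adds $Xd$ to $y'$. Its contribution to $H'$ is at most

$$2\theta k_1\omega X\big\|y-\tfrac{k_1}2\xi\big\|\le\tfrac12\theta k_1H.$$

Hence (21) holds with $\nu=k_1(1-\theta)/2$, and

$$b_0=3+\frac{(4n-2)\theta}{(n-1)(1-\theta)}\le\frac{3(1+\theta)}{1-\theta}.$$

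Substitution into $b/(2b-2)$ gives the stated range.

In (iii), the right sides of (3) change by $O(\|G-I\|N)+O(\rho N)$. So (21) holds with $\nu=\alpha k_1-C_0\|G-I\|$, where $C_0$ depends only on $m,k_1,k_3$. For $G$ near $I$, this gives local finite-time stability as in (6), and solutions remain at the origin after $T$. As $G\to I$, one has $\Lambda\to2(mn-1)$ and $b_0\to m+1$. The exponent of Lemma 3 can therefore be made as close to $\sigma_*$ as desired. On $[t_a,t_0]$ the control is $C^\infty$ by Lemma 4(i). ∎

**Remark 3.** For $m=2$, hypothesis (5) follows from any inequality $\dot V\le-c\sqrt V$ with $V\asymp N^2$ near the origin, which is the usual form of a super-twisting stability proof. By contrast with (ii), in the scalar case a single zero crossing before $T$ gives $|\dot u|\asymp|t-\bar t|^{-1/2}$, and hence $\int_0^T\dot u^2dt=\infty$. The exponents in Proposition 2 are lower bounds and are not claimed to be sharp.

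## IV. Numerical Examples

The values below follow from the formulas above; no simulation is involved. The table lists the orders given by Proposition 1.

| $m$ | Oscillatory gains, $n=1$ | Oscillatory gains, $n\ge2$, almost all data | Nonoscillatory gains, independent data |
|---|---|---|---|
| $2$ | $1/2$ | $3/4$ | $1$ |
| $1+\sqrt2$ | $2-\sqrt2$ | $1$ | $\sqrt2$ |
| $3$ | $2/3$ | $4/3$ | $2$ |
| $5$ | $4/5$ | $12/5$ | $4$ |

### A. Example I: Comparison with decoupled loops

Experiment I of [5] uses $m=3$ and $(k_1,k_2,k_3,k_4)=(2,2.5,4,30)$, which are oscillatory gains. The vectors $x(0)=(1,3,2)$ and $y(0)=(0.1,0.2,0.2)$ are independent. The control therefore has a bounded rate, and after $t_a$ it is continuously differentiable, with order at least $4/3$.

Three scalar loops with the same parameters give order $2/3$ and an unbounded rate. The multivariable comparison controller with $m=2$ has order $3/4$ for almost all data, so its rate is unbounded but square integrable. For $m=3$, raising $k_1$ to $\sqrt{24}$ raises the order to $2$. This choice violates the gain inequality of [5], but Lemma 1 covers it.

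### B. Example II: An exceptional spiral

Take $m=3$, $k_1=2$, $k_3=4$, $k_2=k_4=\kappa=0$ and $L_0=1$, and identify $\mathbb R^2$ with $\mathbb C$. The function

$$x(t)=(2/5)^3(T-t)^{\lambda},\qquad \lambda=3+i\sqrt{21},$$

together with $y=\dot x+2\phi(x)$, solves (2) for $d=0$. Indeed, substitution reduces (2) to $\lambda^2-6\lambda+30=0$. This control has order $2$, whereas almost every neighbouring initial state gives order $4/3$. The exceptional case of Proposition 1(iii) therefore does occur.

## V. Conclusion

For constant disturbances, the adaptive multivariable smooth second-order sliding mode control has one of three exact orders once the adaptation has stopped. With oscillatory gains, the scalar control has an unbounded rate for every $m$. In dimension $n\ge2$, almost every solution has order $(m^2-1)/(2m)$, which exceeds one precisely when $m>1+\sqrt2$. For these gains, continuous differentiability thus depends on the multivariable coupling as well as on the exponent. The exact orders under the perturbations of Proposition 2(ii) and (iii) remain open.
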